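\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Se}{\Sigma_\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\title{\bf Optimal tests between two functional factor models under conditional functional sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
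\maketitle

\begin{abstract}
High-dimensional functional data are commonly described by one of two factor models: functional factors with scalar loadings, or scalar factors with functional loadings. We determine how close the two models can be and still be told apart. The data are $n$ independent Gaussian observations of $p\ge n^{4/5}$ curves, with no upper limit on $p$, and the misfit of a model is its mean squared approximation error per curve. The first model can be tested against the second exactly when its misfit is of larger order than $1/(n\sqrt p)$. This requires no sparsity, and a self-normalized statistic with a standard normal limit attains the exact minimax power. The reverse test is governed by sparsity. If each idiosyncratic curve is correlated with at most $s$ others, its threshold is $p^{-1}\min\{1,s/\sqrt{n\log(es)}\}$, so the factor $\log p$ of thresholding disappears and a logarithm enters the denominator. We obtain the sharp threshold under approximate sparsity as well. Model selection is possible exactly above the smaller of the two thresholds. When $p=o(n^2)$, no information criterion with a deterministic penalty reaches it.
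\end{abstract}

\section{Introduction}

Intraday returns of many stocks, mortality curves of many regions and load curves of many households are all samples of a vector of functions $y_t(\cdot)=\{y_{t1}(\cdot),\dots,y_{tp}(\cdot)\}\T$, $t=1,\dots,n$, with $p$ large. Their co-movement is usually described by writing $y_t=\chi_t+\eps_t$, where $\chi_t$ is a common component and $\eps_t$ is weakly correlated across coordinates. Two functional factor models (FFMs) compete for $\chi_t$. Guo, Qiao and Wang (2021) use $r$ functional factors with a real $p\times r$ loading matrix,
\begin{equation}\label{m1}
\chi_t(\cdot)=Bf_t(\cdot),
\end{equation}
whereas Hallin, Nisol and Tavakoli (2023) use $k$ scalar factors with a $p\times k$ matrix of loading functions,
\begin{equation}\label{m2}
\chi_t(\cdot)=Q(\cdot)\gamma_t .
\end{equation}
The models overlap, but neither contains the other. For returns, \eqref{m1} says that exposures stay constant through the day, while \eqref{m2} says that a few numbers determine the whole daily path of systematic risk.

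Li, Qiao and Wang (2023) develop a covariance estimator for each model, DIGIT for \eqref{m1} and FPOET for \eqref{m2}. Following Fan, Liao and Mincheva (2013) and Fang, Guo and Qiao (2024), they assume that the idiosyncratic covariance $\Se$ is sparse. They choose between the models by an information criterion. Its consistency theorem assumes that the average idiosyncratic variance tends to zero, and it does not quantify how close the models may be. They leave open how to test one model against the other, and how many parameters a function should count for in the penalty. More recently, Chang, Jiang, Qiao and Yang (2026) derived a goodness-of-fit test for an FFM from a high-dimensional white noise test. Serial correlation is a different signal from the one studied here, and it is absent from independent data. We know of no earlier test between \eqref{m1} and \eqref{m2}, and of no lower bound for the problem.

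We solve the problem for independent Gaussian data. Our contributions are fourfold.

First, the minimax separation rate for testing \eqref{m1} against \eqref{m2} is
\[
\rho_1=\frac1{n\sqrt p}.
\]
This is far below the usual error $1/n+1/p$ for estimating $\chi_t$ in the same loss. Our statistic is asymptotically standard normal under the null. Its minimax power cannot be improved, even in the constant and even if $\Se$ is known.

Second, the rate for testing \eqref{m2} against \eqref{m1} is
\begin{equation}\label{rho2}
\rho_2=\frac{\varpi}{p},\qquad \varpi=\min\Big\{1,\ \frac{s}{(n\ell)^{(1-q)/2}}\Big\},\qquad \ell=\log(esn^{q/2}),
\end{equation}
where $s\ge1$ bounds the $\ell_q$-sparsity of the rows of $\Se$. Thresholding estimates $\Se$ at the rate $s(\log p/n)^{(1-q)/2}$. The quantity $\varpi$ is smaller by a factor of at least $(\ell\log p)^{(1-q)/2}$, and it does not depend on $p$. The upper and lower bounds match for every $s$ and $q$.

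Third, the threshold for consistent model selection is $\rho_1\wedge\rho_2$.

Fourth, when $p=o(n^2)$, every information criterion with a deterministic penalty already fails at separation $1/(4p)\gg\rho_1$. Hence no deterministic count of parameters makes such a criterion optimal.

Several ingredients have precedents. The first test uses an off-diagonal quadratic form as in Bai and Saranadasa (1996) and Chen and Qin (2010), with pilot weights in the spirit of Fan and Liao (2022). Its lower bound follows the Gaussian prior method of Ingster and Suslina (2003). The second problem resembles estimating the center of a Gaussian sequence with sparse mean shifts, where Fourier estimators are known to gain a logarithm (Cai and Jin, 2010; Kotekal and Gao, 2024). Here the observations are entries of a sample covariance, which are dependent, non-Gaussian and of unknown variances. We replace the empirical characteristic function by a product of the kind used by McLeish (1974), whose moments are explicit. For the lower bound we match moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Since the likelihood does not factorize over entries, we control it along a path of priors.

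Section~\ref{sec.method} constructs the tests, and Section~\ref{sec.theory} states their properties and the lower bounds. Section~\ref{sec.app} treats information criteria, and Section~\ref{sec.disc} lists what remains open. All proofs are in the appendix.

We write $\HH=L_2(\mathcal U)$ for a compact interval $\mathcal U$, and view operators on $\HH^p$ as $p\times p$ block matrices. The operator, Hilbert--Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\cS$ and $\|\cdot\|_\cN$, and $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue. For a centered $x\in\HH^p$ with covariance $\Sigma_x$, put $\Xi_x=(\E\langle x_i,x_j\rangle)_{p\times p}=\int\Sigma_x(u,u)\,du$.

An \emph{array} $A$ is a matrix with $k$ columns and entries in $\HH$. Its rows $A_i$ lie in $\HH^k$, and $\langle A,A'\rangle=\sum_i\langle A_i,A_i'\rangle$, with norm $\|A\|_\cS$. Real matrices act on arrays from the left. Operators on $\HH^k$, including real $k\times k$ matrices, act from the right, row by row. We write $AA\T$ for the Gram matrix of the rows, $A\T A'=\sum_iA_i\otimes A_i'$, and $A^*y$ for the vector of inner products of $y\in\HH^p$ with the columns. Finally, $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $0^0=0$.

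\section{Methodology}\label{sec.method}

\subsection{The testing problems}

Let $y_t=\chi_t+\eps_t$, $t\le n$, be independent and identically distributed, where $\chi_t$ and $\eps_t$ are independent centered Gaussian elements of $\HH^p$. The numbers $r,k\ge1$ are fixed and known. Define
\[
\delta_1=\frac1p\sum_{j>r}\lambda_j(\Xi_\chi),\qquad \delta_2=\frac1p\sum_{j>k}\lambda_j(\Sigma_\chi).
\]
These are the smallest values of $p^{-1}\E\|\chi_t-Bf_t\|^2$ and $p^{-1}\E\|\chi_t-Q\gamma_t\|^2$. Thus \eqref{m1} holds if and only if $\delta_1=0$, and \eqref{m2} holds if and only if $\delta_2=0$.

Both tests start from a pilot sample of size $n_0$, on which we compute the sample versions $\widehat\Sigma$ and $\widehat\Xi$ of $\Sigma_y$ and $\Xi_y$. Let $\widehat U$ contain the leading $r$ eigenvectors of $\widehat\Xi$. Let the array $\widehat V$ contain the leading $k$ eigenfunctions of $\widehat\Sigma$, and let $\widehat\Lambda$ be the diagonal matrix of their eigenvalues.

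\subsection{Testing the FFM with functional factors}

Put $m=\lfloor n^{1/4}\rfloor$ and $n_0=\lfloor n/(m+1)\rfloor$. Take disjoint blocks $I_0,\dots,I_m$ of size $n_0$, and use $I_0$ as the pilot. For $1\le a\le m$, form the array
\[
Z_a=n_0^{-1/2}\sum_{t\in I_a}y_tx_t\T,\qquad x_t=\widehat\Lambda^{-1/2}\widehat V^*y_t .
\]
Under \eqref{m2}, $n_0^{-1/2}Z_a$ estimates the loading functions. Under \eqref{m1}, the rows of its common part lie in an $r$-dimensional subspace of $\HH^k$, which varies from block to block. We remove that subspace within each block. Let $P_a$ be the orthogonal projection onto the span of the rows of $\widehat U\T Z_a$, and set
\begin{equation}\label{T1}
R_a=Z_a(I-P_a),\qquad T_1=\frac{\sum_{a<b}\langle R_a,R_b\rangle}{\big(\sum_{a<b}\langle R_a,R_b\rangle^2\big)^{1/2}} .
\end{equation}
We reject \eqref{m1} when $T_1>z_\alpha$. Under \eqref{m1}, $R_a$ is exactly a projected noise array, although $\widehat U$ is only an estimate. This is why no upper bound on $p$ is needed.

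\subsection{Testing the FFM with functional loadings}

Now take $n_0=\lfloor n/2\rfloor$. Obtain $\widetilde U$ and $\widetilde V$ by projecting each row of $\widehat U$ and $\widehat V$ onto the ball of radius $C_0/\sqrt p$, with $C_0$ as in Section~\ref{sec.ass}. Let $P_V$ be the orthogonal projection onto the column space of $\widetilde V$, and put
\[
\Pi=(I-P_V)(\widetilde U\widetilde U\T\otimes I_\HH)(I-P_V).
\]
On the remaining observations, let $X$ be the matrix with rows $(\widetilde V^*y_u)\T$. Choose a matrix $O$, depending only on $X$, with $\nu=n-n_0-k$ orthonormal columns and $O\T X=0$. The residuals $e_t=\sum_uO_{ut}y_u$, $t\le\nu$, satisfy $P_Ve_t=0$. By Gaussian regression, given the pilot they are independent and centered Gaussian with covariance $\Sigma_e=\cov(y\mid\widetilde V^*y)$.

Large departures from \eqref{m2} are detected by
\[
T_0=\nu^{-1}\sum_t\langle e_t,\Pi e_t\rangle=\nu^{-1}\sum_t\|\widetilde U\T e_t\|^2 .
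\]
For small departures, $T_0$ estimates $p\delta_2+\tr(\Pi\Se)$, and the second term is unknown. The first term is spread over all $p^2$ pairs of curves, whereas the second comes from few pairs. We therefore limit the influence of each pair. With $z_{tij}=p\langle e_{ti},\Pi_{ij}e_{tj}\rangle$ and $\tau=(c_1n\ell)^{1/2}$, define
\begin{equation}\label{T2}
T_2=\frac1{p\tau}\sum_{i,j=1}^p\operatorname{Im}\prod_{t=1}^{\nu}\Big(1+\frac{\ii\tau z_{tij}}{\nu}\Big).
\end{equation}
If $\E z_{tij}=\theta$, the product has mean $(1+\ii\tau\theta/\nu)^\nu$, whatever the variance of $z_{tij}$. The pair thus contributes about $\sin(\tau\theta)/\tau$ to $pT_2$, which preserves tiny values of $\theta$ and suppresses the others. For a sequence $M_n\to\infty$, we reject \eqref{m2} when
\begin{equation}\label{rule}
T_0>C_1,\qquad\text{or}\qquad \varpi<1\ \text{ and }\ T_2>M_n\varpi .
\end{equation}
The constants $c_1$ and $C_1$ are chosen in the proof of Theorem~\ref{thm.2}.

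\section{Theory}\label{sec.theory}

\subsection{Assumptions}\label{sec.ass}

Fix $C_0\ge8rk$ and $q\in[0,1)$. All limits are taken as $n\to\infty$, with $p\ge n^{4/5}$ and $s\ge1$ otherwise arbitrary. Implicit constants depend only on $r,k,q$ and $C_0$.

\begin{assumption}\label{a1}
$\max_i\E\|\chi_{ti}\|^2\le C_0$, $\ \lambda_r(\Xi_\chi)\ge p/C_0$ and $\lambda_k(\Sigma_\chi)\ge p/C_0$.
\end{assumption}

\begin{assumption}\label{a2}
$\max_i\sum_j\|\Sigma_{\eps,ij}\|_\cN\le C_0$ and $\min_i\lambda_{r+1}(\Sigma_{\eps,ii})\ge1/C_0$.
\end{assumption}

\begin{assumption}\label{a3}
$\max_i\sum_{j\ne i}\|\Sigma_{\eps,ij}\|_\cN^q\le s$.
\end{assumption}

Assumption~\ref{a1} says that both eigenanalyses find pervasive factors. This is the difficult case, since otherwise a single sample eigenvalue excludes one of the pervasive models. The eigenvalues need not be distinct. Assumption~\ref{a2} makes the errors weakly dependent and non-vanishing. It gives $\|\Se\|\le C_0$, $\|\Xi_\eps\|\le C_0$ and $\|\Se\|_\cS^2\asymp p$.

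For $q=0$, Assumption~\ref{a3} is the exact functional sparsity of Li et al.\ (2023). For $q>0$ we replace their Hilbert--Schmidt norm by the nuclear norm, because $\delta_2$ is a trace. A functional factor spread over very many directions has a fixed trace and an arbitrarily small Hilbert--Schmidt norm.

Among the distributions satisfying these assumptions, define
\[
\cM_1=\{\delta_1=0\},\quad \cM_2=\{\delta_2=0\},\quad \cM_1(\rho)=\cM_1\cap\{\delta_2\ge\rho\},\quad \cM_2(\rho)=\cM_2\cap\{\delta_1\ge\rho\}.
\]
The minimax risk between two classes is $\cR(\mathcal A,\mathcal B)=\inf_\varphi\{\sup_{\mathcal A}\E\varphi+\sup_{\mathcal B}\E(1-\varphi)\}$, where the infimum is over all tests.

\subsection{Separation rates}

\begin{theorem}\label{thm.main}
In each row below, $\cR(\mathcal A,\mathcal B)\to0$ if $\rho/\rho_*\to\infty$, and $\cR(\mathcal A,\mathcal B)\to1$ if $\rho/\rho_*\to0$.
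\[
\begin{array}{llll}
\text{Problem}&\mathcal A&\mathcal B&\rho_*\\ \hline
\text{Test \eqref{m1} against \eqref{m2}}&\cM_1&\cM_2(\rho)&\rho_1\\
\text{Test \eqref{m2} against \eqref{m1}}&\cM_2&\cM_1(\rho)&\rho_2\\
\text{Select a model}&\cM_1(\rho)&\cM_2(\rho)&\rho_1\wedge\rho_2
\end{array}
\]
\end{theorem}

\begin{remark}
(i) If $p\asymp n$, $q=0$ and $s$ is bounded, all three thresholds are of order $n^{-3/2}$. For $q=0$ and $\varpi<1$, the second test is the better selector exactly when $s/\sqrt{\log(es)}<\sqrt{p/n}$, up to constants.

(ii) The theorem also holds for stationary Gaussian series that are $d$-dependent for a fixed, known $d$. The upper bounds follow by keeping every $(d+1)$-th observation, and the lower bounds are inherited from the independent case.
\end{remark}

\subsection{Optimality of the two tests}

The first result does not use Assumption~\ref{a3}, so one may take $s=\infty$.

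\begin{theorem}\label{thm.1}
Fix $\alpha\in(0,1)$.

(i) Uniformly over $\cM_1$, $T_1$ converges in distribution to $N(0,1)$.

(ii) Uniformly over $\cM_2$,
\[
\PP(T_1>z_\alpha)\ge\Phi\Big(\frac{np\,\delta_1}{\sqrt{2k}\,\|\Se\|_\cS}-z_\alpha\Big)-o(1).
\]

(iii) Fix $h>0$ and any sequence $\Se$ satisfying Assumption~\ref{a2}. Put $\rho=h\sqrt{2k}\|\Se\|_\cS/(np)$, and restrict both classes to this $\Se$. Every test of asymptotic level $\alpha$ over $\cM_1$ has minimum power at most $\Phi(h-z_\alpha)+o(1)$ over $\cM_2(\rho)$.
\end{theorem}

\begin{theorem}\label{thm.2}
(i) There are constants $c_1,C_1>0$ such that, for every $M_n\to\infty$, the error probabilities of test \eqref{rule} tend to zero uniformly over $\cM_2$ and $\cM_1(2M_n\rho_2)$.

(ii) There is a constant $C$ such that $\liminf\cR\{\cM_2,\cM_1(c\rho_2)\}\ge1-Cc$ for all sufficiently small $c>0$.
\end{theorem}

\section{Application to information criteria}\label{sec.app}

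Let $V^{\mathcal D}$ and $V^{\mathcal F}$ be the mean squared residuals per curve of DIGIT with $r$ factors and FPOET with $k$ factors, computed from the whole sample. DIGIT projects on the leading eigenvectors of $\widehat\Omega=\iint\widehat\Sigma(u,v)\widehat\Sigma(u,v)\T\,du\,dv$, and FPOET projects on the leading eigenfunctions of $\widehat\Sigma$. For given $r$ and $k$, the criteria of Li et al.\ (2023) select \eqref{m1} when $\log(V^{\mathcal D}/V^{\mathcal F})<g_{n,p}$, where $g_{n,p}$ is the difference of the penalties.

\begin{proposition}\label{prop.ic}
Suppose that $p=o(n^2)$, and put $\rho=1/(4p)$. There are distributions in $\cM_1(\rho)$ and $\cM_2(\rho)$, with $s=1$, under which the two error probabilities of the criterion sum to at least $1-o(1)$ for every deterministic $g_{n,p}$.
\end{proposition}

Here $\rho/\rho_1\to\infty$, so $T_1$ selects consistently. The criteria fail because the amount of noise absorbed by a fitted functional factor depends on the cross-correlations of the errors.

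\section{Discussions}\label{sec.disc}

Our lower bounds apply to every larger model, including models with sub-Gaussian or serially dependent data. The upper bounds are proved only for Gaussian data with at most finite-range serial dependence, known $r$ and $k$, and $p\ge n^{4/5}$. We do not know the thresholds under general serial dependence or for much smaller $p$.

The test based on $T_1$ needs only $r$ and $k$. Test \eqref{rule} also needs $s$, $q$ and $C_0$, and it is optimal in rate only. A data-driven critical value for it and a numerical study of both tests remain to be developed.

\appendix

\section{Proofs of theoretical results in Section~\ref{sec.theory}}

\subsection{Technical lemmas}

Besides Weyl's inequalities and Isserlis' formula, we use the following known facts.

\begin{lemma}\label{lem.known}
(a) (Hypercontractivity; Janson, 1997.) A Hilbert-valued Gaussian polynomial $X$ of degree at most two satisfies $\E\|X\|^4\lesssim(\E\|X\|^2)^2$.

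(b) (Davis--Kahan; Yu, Wang and Samworth, 2015.) If $\lambda_j(M)-\lambda_{j+1}(M)\ge g$, the frames of leading $j$ eigenvectors of $M$ and $\widehat M$ differ, up to a rotation, by at most $\sqrt{8j}\,\|\widehat M-M\|/g$ in Hilbert--Schmidt norm.

(c) (Hall, 1984, Theorem 1, with the inner product kernel.) Let $\xi_1,\dots,\xi_m$ be i.i.d.\ and centered, with a law that may depend on $m$. Let $C$ be their covariance and $\sigma=\|C\|_\cS$. If $\tr C^4+m^{-1}\E\langle\xi_1,\xi_2\rangle^4=o(\sigma^4)$, then $\sigma^{-1}\binom m2^{-1/2}\sum_{a<b}\langle\xi_a,\xi_b\rangle\to N(0,1)$ in distribution.

(d) (M.~Riesz; Zygmund, 1959, Chapter X.) If $G$ is a trigonometric polynomial of degree at most $N$ and $t_j=(2j-1)\pi/(2N)$, then
\[
G'(0)=\frac1{4N}\sum_{j=1}^N(-1)^{j+1}\frac{G(t_j)-G(-t_j)}{\sin^2(t_j/2)}.
\]

(e) (See Cai and Zhou, 2012.) Let $f_\Sigma$ be the density of $n$ independent $N(0,\Sigma)$ vectors. If $\Delta,\Delta'$ are symmetric and $\|\Sigma^{-1}\|\max(\|\Delta\|,\|\Delta'\|)<1$, then
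\[
\int f_{\Sigma+\Delta}f_{\Sigma+\Delta'}/f_\Sigma=\det(I-\Sigma^{-1}\Delta\Sigma^{-1}\Delta')^{-n/2}.
\]

(f) (Harris, 1960.) An increasing event and a decreasing event of independent real random variables are nonpositively correlated.
\end{lemma}

\begin{lemma}\label{lem.pilot}
Uniformly under Assumptions~\ref{a1} and \ref{a2},
\[
\eta:=p^{-1}\big(\|\widehat\Sigma-\Sigma_\chi\|+\|\widehat\Xi-\Xi_\chi\|+1\big)=O_p(n_0^{-1/2}).
\]
\end{lemma}

\begin{proof}
Both $\E\|\widehat\Sigma-\Sigma_y\|_\cS^2$ and $\E\|\widehat\Xi-\Xi_y\|_\cS^2$ are at most $\E\|y_t\|^4/n_0\lesssim p^2/n_0$. Moreover $\|\Se\|+\|\Xi_\eps\|\le2C_0$ and $p\ge\sqrt n$.
\end{proof}

In the proofs of the upper bounds we condition on the pilot. We argue along an arbitrary sequence of distributions and of pilot values with $\eta\to0$, which gives the stated uniformity.

\subsection{Proof of Theorem~\ref{thm.1}(i) and (ii)}

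We consider one block and drop its index. Split $x_t=x_t^\chi+x_t^\eps$ according to $y_t=\chi_t+\eps_t$, and write
\[
Z=Z^\chi+N,\qquad Z^\chi=n_0^{-1/2}\sum_t\chi_tx_t\T,\qquad N=n_0^{-1/2}\sum_t\eps_tx_t\T .
\]
Since $\widehat V^*\widehat\Sigma\widehat V=\widehat\Lambda$ and $\lambda_k(\widehat\Lambda)\gtrsim p$, we have
\begin{equation}\label{x}
\cov(x_t^\chi)=I_k+o(1),\qquad \E\|x_t^\eps\|^2\lesssim1/p,\qquad \|\E N\|_\cS^2=n_0\|\Se\widehat V\widehat\Lambda^{-1/2}\|_\cS^2\lesssim n_0/p .
\end{equation}
The condition $p\ge n^{4/5}$ gives $n_0=o(p)$ and $m=o(\sqrt p)$.

\begin{lemma}\label{lem.N}
(i) $\E\|N\|_\cS^4\lesssim p^2$. For every fixed array $W$ with $\|W\|_\cS=1$, we have $\E\langle N,W\rangle^4+\E\|W\T N\|_\cS^4\lesssim1$.

(ii) There is an array $G$ with independent $N(0,\Se)$ columns such that $\E\|N-G\|_\cS^2=o(p)$.
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem.known}(a), it suffices to bound second moments. The means are controlled by \eqref{x}, and each variance is at most the second moment of one summand. We have $\E\|x_t\|^2\lesssim1$ and $\E\|\eps_t\|^2\lesssim p$. Also $\E\|W^*\eps_t\|^2\le\|\Se\|$ and
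\[
\E\Big\|\sum_iW_i\otimes\eps_{ti}\Big\|_\cS^2=\tr(WW\T\Xi_\eps)\le\|\Xi_\eps\|.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem.known}(a) give the three bounds.

(ii) Let $N^0=n_0^{-1/2}\sum_t\eps_t(x_t^\chi)\T$ and $C^0=n_0^{-1}\sum_tx_t^\chi(x_t^\chi)\T$. By \eqref{x}, $\E\|N-N^0\|_\cS^2\lesssim1$ and $\E\|C^0-I_k\|^2\to0$. Given the $\chi_t$, the array $G=N^0(C^0)^{-1/2}$ has independent $N(0,\Se)$ columns. Hence
\[
\E\|N^0-G\|_\cS^2\le\E\|G\|_\cS^2\,\E\|(C^0)^{1/2}-I_k\|^2=o(p).\qedhere
\]
\end{proof}

For a random array $\xi$ with an independent copy $\xi'$, put $\tn\xi=(\E\langle\xi,\xi'\rangle^2)^{1/4}$. This is the Schatten 4-norm of the map $W\mapsto\langle\xi,W\rangle\in L_2(\PP)$, so it obeys the triangle inequality. Moreover,
\begin{equation}\label{s4}
\tn\xi^4=\|\E\,\xi\otimes\xi\|_\cS^2\le\E\|\xi\|_\cS^2\sup_{\|W\|_\cS=1}\E\langle\xi,W\rangle^2 .
\end{equation}

\begin{lemma}\label{lem.xi}
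Let $J$ be a fixed $p\times p$ matrix of rank at most $r$ with $\|J\|\lesssim1$. Let $P$ be an orthogonal projection on $\HH^k$ of rank at most $r$, which may depend on the block in any way. Put $\xi=(I-J)N(I-P)$ and $\sigma=\|\cov\xi\|_\cS$.

(i) $\E\|\xi\|_\cS^4\lesssim p^2$ and $\sup_{\|W\|_\cS=1}\E\langle\xi,W\rangle^4\lesssim1$. In particular, $\|\E\xi\|_\cS+\|\cov\xi\|\lesssim1$.

(ii) $\sigma^2\asymp p$.

(iii) If $\|P-P_0\|\to0$ in probability for nonrandom orthogonal projections $P_0$, then $\sigma\le\{1+o(1)\}\sqrt k\,\|\Se\|_\cS$.
\end{lemma}

\begin{proof}
(i) With $W'=(I-J)\T W$, we have $|\langle\xi,W\rangle|\le|\langle N,W'\rangle|+\sqrt r\,\|(W')\T N\|_\cS$. Also $\|\xi\|_\cS\lesssim\|N\|_\cS$. Now apply Lemma~\ref{lem.N}(i).

(ii) Part (i) gives $\sigma=\tn\xi^2+O(1)$, and \eqref{s4} gives $\sigma^2\lesssim p$. Applying Lemma~\ref{lem.N}(i) to arrays of rank one shows that $\E\|JN\|_\cS^2\lesssim1$. Therefore
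\begin{equation}\label{xiG}
\E\|\xi-G(I-P)\|_\cS^2=o(p).
\end{equation}
Let $K_i=I_k\otimes\Sigma_{\eps,ii}$, let $KG$ be the array with rows $K_iG_i$, and put $\Psi=\sum_iG_i\otimes K_iG_i$. Then $\E\Psi=\sum_iK_i^2$, and Isserlis' formula gives $\E\|\Psi-\E\Psi\|_\cS^2\lesssim\sum_{i,j}\|\Sigma_{\eps,ij}\|_\cN^2\lesssim p$. By Assumption~\ref{a2}, $\tr\{(I-P)K_i^2\}\ge C_0^{-2}$ for every value of $P$. Together with \eqref{xiG}, this yields
\[
\E\langle\xi,KG\rangle=\E\tr\{(I-P)\Psi\}+o(p)\ge pC_0^{-2}-\sqrt r\,\E\|\Psi-\E\Psi\|_\cS-o(p)\gtrsim p .
\]
On the other hand, two uses of the Cauchy--Schwarz inequality give
\[
\E\langle\xi,KG\rangle\le\Big(\sum_i\|K_i\|_\cS^2\Big)^{1/2}\|\E\,\xi\otimes G\|_\cS\lesssim\sqrt p\;\tn\xi\,\tn G .
\]
Since $\tn G^4=k\|\Se\|_\cS^2\asymp p$, we obtain $\tn\xi\gtrsim p^{1/4}$.

(iii) The difference $\xi-G(I-P_0)$ has second moment $o(p)$ by \eqref{xiG}, and its second moment in each direction is bounded. By \eqref{s4},
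\[
\tn\xi\le\tn{G(I-P_0)}+o(p^{1/4})\le\tn G+o(p^{1/4}).\qedhere
\]
\end{proof}

We turn to the theorem itself. By construction $\widehat U\T R=0$. Hence $R=(I-J)R$ for every matrix $J$ of the form $J'\widehat U\T$, and
\begin{equation}\label{R}
R=S+\xi,\qquad S=(I-J)Z^\chi(I-P),\qquad \xi=(I-J)N(I-P).
\end{equation}

\emph{Step 1: the common part under $\cM_1$.} Let $U$ be an orthonormal basis of the range of $\Xi_\chi$. By Lemma~\ref{lem.known}(b), $\widehat U\T U$ is within $o(1)$ of an orthogonal matrix. Take $J=U(\widehat U\T U)^{-1}\widehat U\T$. Then $\|J\|\lesssim1$ and $(I-J)U=0$, so $S=0$. In this case put $\Delta=0$.

\emph{Step 2: the common part under $\cM_2$.} The covariance $\Sigma_\chi$ has rank $k$ and $\cov(x_t^\chi)$ is invertible, so $\chi_t=Qx_t^\chi$ for a fixed array $Q$. By \eqref{x}, $QQ\T$ lies between $\{1-o(1)\}\Xi_\chi$ and $\{1+o(1)\}\Xi_\chi$ in the positive semidefinite order. Also $Z^\chi=\sqrt{n_0}\,Q\widehat C$, where $\widehat C=n_0^{-1}\sum_tx_t^\chi x_t\T\to I_k$ in mean square.

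Let $A=\widehat U\T Q$. Since $\lambda_r(\widehat U\T\Xi_\chi\widehat U)\ge\lambda_r(\Xi_\chi)-2p\eta$, we have $\lambda_r(AA\T)\gtrsim p$. Let $P_0$ project onto the row space of $A$, and take $J=QA\T(AA\T)^{-1}\widehat U\T$. Then $\|J\|\lesssim1$ and
\begin{equation}\label{Delta}
\Delta:=(I-J)Q=Q(I-P_0),\qquad \|\Delta\|_\cS^2\ge\sum_{j>r}\lambda_j(QQ\T)\ge\{1-o(1)\}p\delta_1 .
\end{equation}
Next, $n_0^{-1/2}\widehat U\T Z=A\widehat C+n_0^{-1/2}\widehat U\T N=A+o_p(\sqrt p)$, so $\|P-P_0\|\to0$ in probability. Because $\Delta P_0=0$,
\[
S-\sqrt{n_0}\,\Delta=\sqrt{n_0}\,\Delta\{(\widehat C-I)(I-P)+P_0-P\},
\]
and this has second moment $o(n_0\|\Delta\|_\cS^2)$.

\emph{Step 3: the limit.} In both cases write $R=\mu+\xi^\circ+\zeta$, where $\mu=\E R$, $\xi^\circ=\xi-\E\xi$ and $\zeta=S-\E S$. Then $\E\|\zeta\|_\cS^2=o(n_0\|\Delta\|_\cS^2)$. Put $h_n=mn_0\|\Delta\|_\cS^2/(\sqrt2\sigma)$. Since $\|\E\xi\|_\cS\lesssim1$ and $m=o(\sigma)$,
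\[
m\|\mu\|_\cS^2/(\sqrt2\sigma)=h_n\{1+o(1)\}+o(1).
\]
The numerator of $T_1$ equals
\begin{equation}\label{hoef}
\binom m2\|\mu\|_\cS^2+(m-1)\sum_a\langle R_a-\mu,\mu\rangle+\sum_{a<b}\langle R_a-\mu,R_b-\mu\rangle .
\end{equation}
The middle term is centered, with variance $O\{m^3\|\mu\|_\cS^2(1+\E\|\zeta\|_\cS^2)\}$. Passing to a subsequence, we may assume that $h_n$ is bounded or tends to infinity.

Suppose that $h_n$ is bounded. Then $\E\|R-\xi^\circ\|_\cS^2=O(\sigma/m)$, and the middle term of \eqref{hoef} is $o_p(m\sigma)$. Since $\|\cov\xi\|\lesssim1$, both $\langle R_a,R_b\rangle$ and $\langle R_a-\mu,R_b-\mu\rangle$ differ from $\langle\xi_a^\circ,\xi_b^\circ\rangle$ by $o(\sigma)$ in $L_2$. The latter differences are uncorrelated over pairs. We may therefore use $\langle\xi_a^\circ,\xi_b^\circ\rangle$ in the last term of \eqref{hoef} and in the denominator of $T_1$, at a cost of $o_p(m\sigma)$ in each.

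By Lemma~\ref{lem.xi}, $\E\langle\xi_1^\circ,\xi_2^\circ\rangle^4\lesssim p^2\asymp\sigma^4$ and $\tr(\cov\xi)^4\lesssim\sigma^2$. Chebyshev's inequality shows that the denominator is $\sigma\binom m2^{1/2}\{1+o_p(1)\}$. Lemma~\ref{lem.known}(c) then gives $T_1-h_n\to N(0,1)$.

Suppose that $h_n\to\infty$. Then $\E\|\zeta\|_\cS^2=o(\|\mu\|_\cS^2)$ and $m\|\mu\|_\cS^2/\sigma\to\infty$. The last term of \eqref{hoef} has variance $O\{m^2(\sigma+\E\|\zeta\|_\cS^2)^2\}$, so the numerator is $\binom m2\|\mu\|_\cS^2\{1+o_p(1)\}$. The denominator is $O_p\{m(\sigma+\|\mu\|_\cS^2)\}$. Hence $T_1\to\infty$ in probability.

Under $\cM_1$ we have $h_n=0$, which proves (i). Under $\cM_2$, \eqref{Delta}, Lemma~\ref{lem.xi}(iii) and $mn_0/n\to1$ give $h_n\ge\{1-o(1)\}np\delta_1/(\sqrt{2k}\|\Se\|_\cS)$, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm.1}(iii)}\label{sec.low1}

All our lower bounds perturb one common component. Let $b_1=\mathbf 1$ be the vector of ones. For $l\ge2$, let $b_l$ have entries $\sqrt2\cos\{\pi(l-1)(i-1/2)/p\}$. These vectors are orthogonal with squared norm $p$. Put $U=p^{-1/2}(b_1,\dots,b_r)$.

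Choose orthonormal functions $\phi_{lj}$, $l\le r$, $j\le k$, with $\sum_i\langle\phi_{lj},\Sigma_{\eps,ii}\phi_{lj}\rangle\le1$. This is possible because $\sum_i\Sigma_{\eps,ii}$ is compact. Let $Q_0$ have columns $\sum_lb_l\phi_{lj}$, and set
\begin{equation}\label{center}
\chi_t^0=Q_0\gamma_t,\qquad\gamma_t\sim N(0,I_k).
\end{equation}
Its covariance has $k$ nonzero eigenvalues, all equal to $rp$. Also $\Xi_{\chi^0}=kpUU\T$ and $\E\|\chi^0_{ti}\|^2\le2rk$. Thus $\chi^0$ satisfies Assumption~\ref{a1} and both models.

Fix $h'>h$ and put $v=\sqrt{2/k}\,h'/\|\Se\|_\cS\asymp p^{-1/2}$. Draw an array $\Delta$ with independent $N(0,v\Se^2/n)$ columns, and let $\chi_t=Q\gamma_t$ with $Q=Q_0+\Delta$.

\emph{The prior charges $\cM_2(\rho)$ with probability tending to one.} We have $\E\|\Delta\|_\cS^2=(h'/h)p\rho$, and the relative variance of $\|\Delta\|_\cS^2$ is $O(1/p)$. Let $P_0$ project onto the row space of $Q_0$. Since $\Se^2\preceq C_0\Se$, each of $\E\|\Delta_i\|^2$, $\E\|U\T\Delta\|_\cS^2$ and $\E\|\Delta P_0\|_\cS^2$ is $O(v/n)=o(p\rho)$. In particular $\sum_i\E\|\Delta_i\|^4=O(n^{-2})$. As $\|\Delta\|_\cS^2=o_p(p)$, Assumption~\ref{a1} holds with probability tending to one.

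Let $P$ be a projection of rank $r$ with $\|Q(I-P)\|_\cS^2=p\delta_1$. Comparison with $P_0$ gives $\|Q(I-P)\|_\cS\le\|\Delta\|_\cS$, whence
\[
kp\|P_0(I-P)\|_\cS^2=\|Q_0(I-P)\|_\cS^2\le4\|\Delta\|_\cS^2=o_p(p).
\]
The two projections have equal rank, so $\|P-P_0\|=o_p(1)$. It follows that
\[
\sqrt{p\delta_1}\ge\|(I-UU\T)\Delta(I-P)\|_\cS\ge\|\Delta\|_\cS-\|U\T\Delta\|_\cS-\|\Delta P\|_\cS=\{1-o_p(1)\}\|\Delta\|_\cS .
\]
Thus $\delta_1\ge\rho$ with probability tending to one.

\emph{The likelihood ratio.} Reveal $\Gamma=(\gamma_1,\dots,\gamma_n)\T$, which can only help the test. Given $\Gamma$, the vectors $y_t-Q_0\gamma_t$ are jointly centered Gaussian. Their covariance is $I_n\otimes\Se$ under \eqref{center}, and $I_n\otimes\Se+(v/n)\Gamma\Gamma\T\otimes\Se^2$ under the prior. Under \eqref{center}, the log likelihood ratio is therefore
\[
\frac12\sum_{j\le k}\sum_{l\ge1}\Big\{\frac{w_{jl}}{1+w_{jl}}g_{jl}^2-\log(1+w_{jl})\Big\},\qquad w_{jl}=v\,\lambda_j(\Gamma\T\Gamma/n)\,\lambda_l(\Se),
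\]
with independent standard normal $g_{jl}$. In probability, $\max w_{jl}\to0$ and $\frac12\sum w_{jl}^2\to h'^2$. By Lyapunov's theorem the limit law is $N(-h'^2/2,h'^2)$.

The Neyman--Pearson lemma and Le Cam's third lemma bound the average power by $\Phi(h'-z_\alpha)+o(1)$. Letting $h'\downarrow h$ proves (iii). The same limit bounds the total variation distance between the two laws of the data by
\begin{equation}\label{tv1}
2\Phi(h'/2)-1+o(1).
\end{equation}
All error terms are uniform in $\Se$, since the sequence was arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm.2}(i)}

Put $s_*=sn^{q/2}$. Then $\ell=\log(es_*)\le s_*$ and $\varpi=1\wedge\{n^{-1/2}s_*\ell^{-(1-q)/2}\}$. Consequently,
\begin{equation}\label{varpi}
\varpi<1\quad\Longrightarrow\quad s_*<n\quad\text{and}\quad\varpi\ge(s_*/n)^{1/2}.
\end{equation}

\begin{lemma}\label{lem.prod}
Suppose that $\varpi<1$ and $\Sigma_e=\Se+F$, where $\|F_{ij}\|_\cN\le C'/p$ and $\|\Pi_{ij}\|\le C'/p$ for all $i,j$. If $c_1$ is small enough in terms of $C'$ and $C_0$, then $\E\{T_2-\tr(\Pi F)\}^2=O(\varpi^2)$.
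\end{lemma}

\begin{proof}
Below, $\mathcal K=\exp(C\tau^2/\nu)$, where $C$ is a sufficiently large constant depending on $C'$ and $C_0$. Choose $c_1$ so that $\mathcal K\le e^{\ell/2}$. Then $\mathcal K/\sqrt n\lesssim\varpi$ by \eqref{varpi}.

\emph{Bias.} Write $\E z_{tij}=\alpha_{ij}+\beta_{ij}$, where $\alpha_{ij}=p\tr(\Pi_{ij}\Sigma_{\eps,ji})$ and $\beta_{ij}=p\tr(\Pi_{ij}F_{ji})$. Then
\[
|\alpha_{ij}|\lesssim\|\Sigma_{\eps,ij}\|_\cN,\qquad|\beta_{ij}|\lesssim1/p,\qquad p^{-1}\sum_{i,j}\beta_{ij}=\tr(\Pi F).
\]
By independence, $\E T_2=p^{-1}\sum_{i,j}g(\alpha_{ij}+\beta_{ij})$, where $g(\theta)=\tau^{-1}\operatorname{Im}(1+\ii\tau\theta/\nu)^\nu$. This function is odd, $g'(0)=1$, and
\[
\max\{\tau|g(\theta)|,\ |g'(\theta)|,\ \tau^{-2}|g'''(\theta)|\}\le\exp\{\tau^2\theta^2/(2\nu)\}.
\]
Since $\tau^2\beta_{ij}^2/\nu\lesssim1$, Taylor's formula gives $|g(\beta_{ij})-\beta_{ij}|\lesssim\tau^2/p^3$. If $|\alpha_{ij}|\le\sqrt\nu/\tau$, then
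\[
|g(\alpha_{ij}+\beta_{ij})-g(\beta_{ij})|\lesssim|\alpha_{ij}|\wedge\tau^{-1}\le|\alpha_{ij}|^q\tau^{q-1}.
\]
Because $\sum_j|\alpha_{ij}|\lesssim1$, each row has $O(\tau/\sqrt\nu)$ other entries. For each of them the same difference is at most $2\mathcal K/\tau$. Summing and using Assumption~\ref{a3}, we get
\[
|\E T_2-\tr(\Pi F)|\lesssim s\tau^{q-1}+\mathcal K/\sqrt\nu+\tau^2/p^2\lesssim\varpi .
\]
Here we used $\tau^2/p^2\lesssim n^{-3/5}\log(en)\lesssim n^{-1/2}$.

\emph{Variance.} Consider two pairs $(i,j)$ and $(i',j')$. Let the corresponding variables $z$ have means $\theta,\theta'$ and covariance $\kappa$, all of which are bounded. Put $w=(1+\ii\tau\theta/\nu)(1-\ii\tau\theta'/\nu)$. The complex covariance of the two products in \eqref{T2} is exactly
\[
(w+\tau^2\kappa/\nu^2)^\nu-w^\nu .
\]
Since $|w|\le1+O(\tau^2/\nu^2)$, its modulus is at most $\mathcal K\tau^2|\kappa|/\nu$. Let $\sigma_{ij}=\|\Sigma_{e,ij}\|_\cN$, so that $\sum_{i,j}\sigma_{ij}\lesssim p$. Isserlis' formula gives $|\kappa|\lesssim\sigma_{ii'}\sigma_{jj'}+\sigma_{ij'}\sigma_{ji'}$, whose sum over all four indices is $O(p^2)$. Hence $\var(T_2)\lesssim\mathcal K/\nu\lesssim\varpi^2$.
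\end{proof}

To prove the theorem, we first describe $\Sigma_e$ near the null. The rows of $\widetilde U$ are contractions of those of $\widehat U$, so $\|\Pi\|\le1$. Also $\var(T_0)\le2(\E T_0)^2/\nu$.

\emph{Step 1: the residual covariance.} Suppose that the distribution lies in $\cM_2$, or in $\cM_1$ with $p\delta_2$ bounded. Write $\Sigma_\chi=V\Lambda V^*+D$, where $V$ contains the leading $k$ eigenfunctions. Then $DV=0$ and $\tr D=p\delta_2$. Since $\lambda_k(\Sigma_\chi)VV^*\preceq\Sigma_\chi$, the rows of $V$ have norm at most $C_0/\sqrt p$.

Under $\cM_2$ we have $D=0$. Under $\cM_1$, let $U$ be an orthonormal basis of the range of $\Xi_\chi$. Its rows obey the same bound, and the range of $D$ lies in that of $U\otimes I_\HH$. Hence $\|D_{ij}\|_\cN\le C_0^2\delta_2\lesssim1/p$. In both cases $\Sigma'=\Se+D$ has bounded row sums of nuclear norms.

Projection onto a convex set does not increase the distance to a point of that set. By Lemma~\ref{lem.known}(b), $\widetilde V$ is therefore within $O(\eta)$ of a rotation of $V$. It follows that
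\[
\|P_V-VV^*\|\lesssim\eta,\qquad\|\Pi V\|_\cS\lesssim\eta,\qquad\|(P_V)_{ij}\|\lesssim1/p,\qquad\|\Pi_{ij}\|\lesssim1/p .
\]
Let $W=\widetilde V(V^*\widetilde V)^{-1}$, so that $W^*V=I_k$. Write $y=V\gamma+\eps'$, where $\gamma$ and $\eps'$ are independent with covariances $\Lambda$ and $\Sigma'$. Then $y=VW^*y+(I-VW^*)\eps'$, and conditioning on $W^*y$ gives
\[
\Sigma_e=(I-VW^*)\big\{\Sigma'-\Sigma'W(\Lambda+W^*\Sigma'W)^{-1}W^*\Sigma'\big\}(I-WV^*).
\]
Thus $\Sigma_e-\Sigma'$ is a sum of a bounded number of terms $A_1MA_2^*$, where $A_1,A_2\in\{V,\Sigma'W\}$ and $M$ is a bounded $k\times k$ matrix. The only term without a factor $V$ has $\|M\|\lesssim1/p\le\eta$. The rows of $V$ and $\Sigma'W$ are $O(p^{-1/2})$. So $F=\Sigma_e-\Se$ satisfies
\begin{equation}\label{F}
\|F_{ij}\|_\cN\lesssim1/p,\qquad\tr(\Pi F)=\tr(\Pi D)+O(\eta).
\end{equation}

\emph{Step 2: the null.} Under $\cM_2$, Step 1 bounds $\E T_0=\tr(\Pi\Sigma_e)$ by a constant, which we call $C_1/2$. Next choose $c_1$ as in Lemma~\ref{lem.prod}, using the constants that Step 1 gives for $p\delta_2\le4C_1$. By Chebyshev's inequality, $\PP(T_0>C_1)\to0$. If $\varpi<1$, then \eqref{varpi}, \eqref{F} and Lemmas~\ref{lem.pilot} and \ref{lem.prod} give $T_2=O_p(\varpi)$. The size therefore tends to zero.

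\emph{Step 3: the alternative.} Under $\cM_1$, $\widetilde U$ is within $O(\eta)$ of a rotation of $U$. Suppose first that $p\delta_2>4C_1$. Conditioning on $k$ variables subtracts an operator of rank at most $k$ from a covariance. By Weyl's inequalities,
\[
\E T_0=\tr\cov(\widetilde U\T y\mid\widetilde V^*y)\ge\sum_{j>k}\lambda_j\{\cov(\widetilde U\T\chi)\}\ge p\delta_2/2>2C_1 .
\]
Hence $T_0>C_1$ with probability tending to one.

Otherwise $2M_n\varpi\le p\delta_2\le4C_1$, which forces $\varpi<1$ for large $n$. Since $DV=0$,
\[
\tr(\Pi D)=\|\widetilde U\T(I-P_V)D^{1/2}\|_\cS^2=\{1+O(\eta)\}p\delta_2 .
\]
By \eqref{F} and Lemma~\ref{lem.prod}, $T_2=p\delta_2+O_p(\varpi)$. This exceeds $M_n\varpi$ with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm.2}(ii)}\label{sec.low2}

We show that a sparse covariance matrix can imitate a small common shift of all entries.

\begin{lemma}\label{lem.quad}
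For each integer $L\ge1$ there are nodes $u_j\in[1/(2L),1]$ and real weights $d_j$, $j\le2L$, such that
\[
P'(0)=\sum_jd_j\{P(u_j)-P(-u_j)\}
\]
for all polynomials $P$ of degree at most $L$. Moreover, $\sum_j|d_j|u_j^\beta\lesssim L^{1-\beta}$ for all $\beta\in[0,1]$.
\end{lemma}

\begin{proof}
Let $F(t)=\sin^2(Lt/2)/\{L^2\sin^2(t/2)\}$. It is an even trigonometric polynomial of degree $L-1$ with $F(0)=1$. Apply Lemma~\ref{lem.known}(d) with $N=2L$ to $P(\sin t)F(t)$. This gives the identity with
\[
u_j=\sin t_j,\qquad d_j=\frac{(-1)^{j+1}F(t_j)}{8L\sin^2(t_j/2)}.
\]
We have $1/(2L)\le u_j\le2j/L$. Since $\sin(t_j/2)\ge j/(4L)$, we also have $|d_j|\le32L/j^4$, and the bound follows.
\end{proof}

Call a symmetric matrix \emph{admissible} if each row satisfies $\sum_{j\ne i}|A_{ij}|^q\le s$ and $\sum_{j\ne i}|A_{ij}|\le1/4$.

\begin{lemma}\label{lem.prior}
Let $\mu=c\varpi/p$, where $c>0$ is sufficiently small. For large $n$ there are priors $\pi_0,\pi_1$ on symmetric $p\times p$ matrices with zero diagonal such that $A$ is admissible under $\pi_0$, $A-\mu\mathbf1\mathbf1\T$ is admissible under $\pi_1$, and
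\[
\Big\|\int f_{I+A}\,d\pi_1-\int f_{I+A}\,d\pi_0\Big\|_{L_1}\lesssim c .
\]
\end{lemma}

\begin{proof}
If $s_*>n$, decrease $s$ until $s_*=n$, which leaves $\varpi=1$. So assume that $s_*\le n$. Put
\[
L=\lceil\ell\rceil,\qquad a^2=\frac{L}{1024\,e^4\,n},\qquad x_j=au_j,\qquad \omega_j=\frac{\mu|d_j|}{a},\qquad x_0=0,\qquad\omega_0=1 .
\]
For large $n$ we have $a\le1/16$. Since $p\ge n^{4/5}$, we also have $\mu\le a/(2L)\le x_j$ for $j\ge1$. Lemma~\ref{lem.quad} and the definition of $\varpi$ give
\begin{equation}\label{mass}
\sum_j\omega_jx_j\lesssim\mu,\qquad p\sum_j\omega_jx_j^q\lesssim p\mu(L/a)^{1-q}\lesssim cs,\qquad\frac{p^2\mu^2}{a^2}\lesssim c^2s_*^2\le c^2e^{2L}.
\end{equation}

\emph{Step 1: a path of priors.} Give each unordered pair $E=\{i,j\}$ a mark $J_E\in\{0,\dots,2L\}$. Draw the marks independently with probabilities proportional to the $\omega$'s, and condition on the event
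\[
\mathcal D=\Big\{\sum_{E\ni i}(2x_{J_E})^q\le s\ \text{ and }\ \sum_{E\ni i}2x_{J_E}\le\tfrac14\ \text{ for all }i\Big\}.
\]
Independently, draw labels $\theta_E\sim\mathrm{Bernoulli}(t)$ and variables $Y_E$ uniform on $[0,\mu]$. Set
\[
A_E=\begin{cases}\theta_E\mu,&J_E=0,\\ Y_E+(1-2\theta_E)\operatorname{sign}(d_j)\,x_j,&J_E=j\ge1.\end{cases}
\]
Let $\pi_t$ be the law of $A$. Since $|A_E-\theta_E\mu|\le2x_{J_E}$, the priors $\pi_0$ and $\pi_1$ have the required supports. For every $t$, the absolute row sums of $A$ are at most $1/4+p\mu\le1/2$. Those of $\Omega=(I+A)^{-1}$ are therefore at most $2$.

\emph{Step 2: free and blocked pairs.} Call $E$ \emph{free} if the constraints in $\mathcal D$ at both of its endpoints would hold with $x_{J_E}$ replaced by $a$. Otherwise call it \emph{blocked}. This depends only on the other marks. Given those marks, let $w_E$ be the law of $A_E$ when $\theta_E=1$ minus its law when $\theta_E=0$.

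If $E$ is free, its mark has the unconditioned law. Integrating Lemma~\ref{lem.quad} over $[0,\mu]$ shows that, for $\deg P\le L$,
\[
P(\mu)-P(0)=\sum_{j\ge1}\frac{\mu d_j}{a}\,\E\{P(Y_E+x_j)-P(Y_E-x_j)\}.
\]
This says precisely that $\int P\,dw_E=0$.

Whether or not $E$ is free, the mark $0$ is allowed, so the conditional probability of mark $j$ is at most $\omega_j$. Changing $\theta_E$ thus moves $A_E$ by at most $\mu+2\sum_j\omega_jx_j\lesssim\mu$ on average, within the interval $[-2a,2a]$. Hence the moments $m_{E,l}=\int(z-A_E)^l\,w_E(dz)$ satisfy
\begin{equation}\label{mom}
m_{E,0}=0,\qquad|m_{E,l}|\lesssim\mu\,l\,(4a)^{l-1},\qquad m_{E,l}=0\ \text{ if $E$ is free and }l\le L .
\end{equation}

We claim that
\begin{equation}\label{blocked}
\PP(E\text{ is blocked})\lesssim e^{-3L}.
\end{equation}
This is trivial for bounded $L$, so let $L$ be large. As functions of the magnitudes $x_{J_{E'}}$, being blocked is increasing and $\mathcal D$ is decreasing. By Lemma~\ref{lem.known}(f), we may drop the conditioning. Now
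\[
s/(2a)^q\ge s_*/\sqrt L,\qquad 1/a\ge\sqrt{s_*/L},\qquad s_*\ge e^{L-2}.
\]
If $E$ is blocked, then at one of its endpoints the first sum in $\mathcal D$ exceeds $s/2$ or the second exceeds $1/8$. By \eqref{mass}, for small $c$ the means of these sums are at most a quarter of these levels. By Chernoff's bound, a sum of independent variables in $[0,b]$ with mean at most $x/4$ exceeds $x$ with probability at most $e^{-x/(2b)}$. The probability in \eqref{blocked} is thus at most $4\exp(-c'e^{L/2}/\sqrt L)$ for an absolute constant $c'>0$, which proves the claim.

\emph{Step 3: the derivative along the path.} Let $\bar f_t=\int f_{I+A}\,d\pi_t$. Let $H_E$ be the symmetric matrix with ones in the two positions of $E$ and zeros elsewhere. Differentiate in $t$, and in the term for $E$ average first over the variables attached to $E$. This gives
\[
\partial_t\bar f_t=\E\Big(f_{I+A}\sum_E\xi_E\Big),\qquad\xi_E=\int\frac{f_{I+A+(z-A_E)H_E}}{f_{I+A}}\,w_E(dz),
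\]
where $\E$ is over the marks, labels and uniform variables. Writing $\E_A$ for expectation under $f_{I+A}$, we obtain
\begin{equation}\label{deriv}
\|\partial_t\bar f_t\|_{L_1}^2\le\E\,\E_A\Big(\sum_E\xi_E\Big)^2 .
\end{equation}

Take $E=\{i,j\}$ and $E'=\{i',j'\}$, and put $u=\Omega_{ii'}\Omega_{jj'}$ and $v=\Omega_{ij'}\Omega_{ji'}$. The matrix $\Omega H_E\Omega H_{E'}$ has rank at most two. A $2\times2$ calculation shows that its possibly nonzero eigenvalues are $u+v\pm2\sqrt{uv}$. Their moduli are at most $\varrho_{EE'}=2(|u|+|v|)$, and the row sums of $\Omega$ give $\sum_{E'}\varrho_{EE'}\le8$.

Let $\beta_l$ be the coefficient of $x^l$ in $\det(I-x\,\Omega H_E\Omega H_{E'})^{-n/2}$. Then $|\beta_l|\le\binom{n+l-1}{l}\varrho_{EE'}^l$. By Lemma~\ref{lem.known}(e), for large $n$,
\[
\E_A(\xi_E\xi_{E'})=\sum_l\beta_l\,m_{E,l}\,m_{E',l}.
\]
Put $l_0=L$ if $E$ is free and $l_0=0$ otherwise. Using \eqref{mom} and $l^2\le4^l$, we get
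\begin{align*}
\sum_{E'}|\E_A(\xi_E\xi_{E'})|&\lesssim\frac{\mu^2}{a^2}\sum_{l\ge l_0}\binom{n+l-1}{l}(512a^2)^l\\
&\le\frac{\mu^2}{a^2}\,e^{-4l_0}(1-512e^4a^2)^{-n}\le\frac{\mu^2}{a^2}\,e^{L-4l_0}.
\end{align*}
The last step uses $512e^4a^2=L/(2n)\le1/2$. Summing over $E$ and applying \eqref{blocked} and \eqref{mass}, we bound \eqref{deriv} by a constant times
\[
\frac{p^2\mu^2}{a^2}\big(e^{-3L}+e^{L}e^{-3L}\big)\lesssim c^2 .
\]
Integration over $t\in[0,1]$ completes the proof.
\end{proof}

It remains to embed these priors in the functional model. Take orthonormal functions $\psi_0,\dots,\psi_r$ orthogonal to the functions $\phi_{lj}$ in \eqref{center}. Set
\begin{equation}\label{noise}
\eps_t=\sum_{l=0}^r\zeta_{tl}\psi_l ,
\end{equation}
where the $\zeta_{tl}\in\mathbb R^p$ are independent, and standard normal for $l\ge1$.

Under the mixture $\mathbf P_0$, draw $A\sim\pi_0$, and take $\zeta_{t0}\sim N(0,I+A)$ and $\chi_t=\chi_t^0$. Under the mixture $\mathbf P_1$, draw $A\sim\pi_1$, and take
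\[
\zeta_{t0}\sim N(0,I+A-\mu\mathbf1\mathbf1\T),\qquad\chi_t=\chi_t^0+\sqrt\mu\,\gamma_{t0}\,\mathbf1\psi_0 ,
\]
with $\gamma_{t0}$ an independent standard normal variable. By admissibility, these covariance matrices are positive definite and Assumptions~\ref{a2} and \ref{a3} hold. Since $\mathbf1=b_1$, the second common component satisfies Assumption~\ref{a1} with $\delta_1=0$ and $\delta_2=\mu=c\rho_2$.

Thus $\mathbf P_0$ is supported on $\cM_2$ and $\mathbf P_1$ on $\cM_1(c\rho_2)$. Given $A$, the $\psi_0$-coordinates of the data have density $f_{I+A}$ under both. The other coordinates are independent of them and have the same law under both. Lemma~\ref{lem.prior} bounds the total variation distance by $Cc$. \qed

\subsection{Proof of Theorem~\ref{thm.main}}

Since $\|\Se\|_\cS^2\asymp p$, the first row follows from Theorem~\ref{thm.1}(i) and (ii) with $\alpha$ arbitrarily small, and from \eqref{tv1} with $h'$ arbitrarily small and $\Se$ block diagonal. The second row follows from Theorem~\ref{thm.2}. Either test also separates $\cM_1(\rho)$ from $\cM_2(\rho)$, which gives the upper bound in the third row.

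For the last lower bound, define a third mixture $\mathbf P_2$. Draw $\Se$ as under $\mathbf P_0$. Given $\Se$, draw $\Delta$ as in Section~\ref{sec.low1} with $h'=2h$, conditioned on belonging to the alternative class of Theorem~\ref{thm.1}(iii). The same $Q_0$ serves for every $\Se$, because the noise is orthogonal to the $\phi_{lj}$. By the uniformity of \eqref{tv1}, the total variation distance between $\mathbf P_0$ and $\mathbf P_2$ is at most $h+o(1)$.

If $\rho=o(\rho_1\wedge\rho_2)$, then for large $n$ the mixtures $\mathbf P_1$ and $\mathbf P_2$ are supported on $\cM_1(\rho)$ and $\cM_2(\rho)$. Their distance is at most $Cc+h+o(1)$. Now let $c$ and $h$ decrease to zero. \qed

\section{Proof of the theoretical result in Section~\ref{sec.app}}

Use the noise \eqref{noise} and the notation of Section~\ref{sec.low1}. Let $H$ be the adjacency matrix of the matching $\{1,2\},\{3,4\},\dots$. Neighboring entries of each $b_l$ differ by $O(1/p)$, so $\tr(U\T HU)\to r$. Let $\phi$ be a unit function orthogonal to all $\phi_{lj}$ and $\psi_l$. Consider
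\begin{align*}
\text{(a)}\quad&\chi_t=\chi_t^0+\sqrt\rho\,\gamma_{t0}\,b_1\phi,&&\zeta_{t0}\sim N(0,I-H/2),\\
\text{(b)}\quad&\chi_t=\chi_t^0+\sqrt\rho\,\gamma_{t1}\,b_{r+1}\phi,&&\zeta_{t0}\sim N(0,I+H/2),
\end{align*}
where $\gamma_{t1}$ is the first entry of $\gamma_t$. These distributions belong to $\cM_1(\rho)$ and $\cM_2(\rho)$, respectively, with $s=1$.

The component $\chi^0_t$, the added term and the noise take values in mutually orthogonal subspaces of $\HH$. The full-sample matrices $\widehat\Xi$ and $\widehat G=n^{-1}(\langle y_t,y_u\rangle)_{n\times n}$ are therefore sums of three positive semidefinite parts, with no cross terms. Write each as $M_0+M_1$. For $\widehat\Xi$, let $M_0$ collect the parts with range in that of $U$. For $\widehat G$, let it collect the parts with range in that of $\Gamma$. In either case the nonzero eigenvalues of $M_0$ are of order $p$ in probability. The standard bound on the norm of a Gaussian matrix gives $\|M_1\|=O_p(1+p/n)$.

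The DIGIT matrix is $\widehat\Omega=n^{-1}\sum_{t,u}\widehat G_{tu}\int y_t(v)y_u(v)\T dv$, and it splits in the same way as $\widehat\Xi$. Its first part has the range of $U$ and dominates the DIGIT matrix of the $\chi^0_t$, so its $r$-th eigenvalue is at least of order $p^2$. Its second part has norm at most $\|\widehat G\|\|M_1\|=O_p\{p(1+p/n)\}$.

Let $P$ project onto the range of $M_0$, and let $\widehat P$ be the leading eigenprojection of $\widehat\Omega$ or $\widehat G$, as appropriate. Lemma~\ref{lem.known}(b) gives $\|\widehat P-P\|=O_p(1/n+1/p)$ in both cases. Hence $p$ times the mean squared residual is
\[
\tr\{(I-\widehat P)(M_0+M_1)\}=\tr\{(I-P)M_1\}+O_p\{p(1/n+1/p)^2\},
\]
and the error is $o_p(1)$ because $p=o(n^2)$.

Put $K=r+1$ and $\bar S=(np)^{-1}\sum_t\|\eps_t\|^2=K+O_p\{(np)^{-1/2}\}$. The noise contributes $p\bar S$ to $\tr M_1$. For DIGIT, it contributes $rK-r/2+o_p(1)$ to $\tr(PM_1)$ in case (a) and $rK+r/2+o_p(1)$ in case (b). For FPOET, it contributes $kKp/n+O_p(\sqrt p/n)$. The added term contributes $1/4+o_p(1)$ to $\tr\{(I-P)M_1\}$ when it belongs to $M_1$. Up to $o_p(1)$, we obtain
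\[
\begin{array}{lll}
\text{(a)}&pV^{\mathcal D}=p\bar S-rK+r/2,&pV^{\mathcal F}=p\bar S-kKp/n+1/4,\\[2pt]
\text{(b)}&pV^{\mathcal D}=p\bar S-rK-r/2+1/4,\quad&pV^{\mathcal F}=p\bar S-kKp/n .
\end{array}
\]
Therefore
\[
p\log(V^{\mathcal D}/V^{\mathcal F})=-r-p\log(1-k/n)\pm\frac{2r-1}{4K}+o_p(1),
\]
with the plus sign in case (a) and the minus sign in case (b). The criterion selects \eqref{m1} for small values of this statistic, but the statistic is larger under (a), where \eqref{m1} holds. For any deterministic threshold, one of the two error probabilities is thus $1-o(1)$. \qed

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem, \emph{Statistica Sinica} \textbf{6}: 311--329.
\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing, \emph{The Annals of Statistics} \textbf{38}: 100--145.
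\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, \emph{The Annals of Statistics} \textbf{39}: 1012--1041.
\item Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation, \emph{The Annals of Statistics} \textbf{40}: 2389--2420.
\item Chang, J., Jiang, Q., Qiao, X. and Yang, L. (2026). Testing for functional white noise in high dimensions, arXiv:2607.20877.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing, \emph{The Annals of Statistics} \textbf{38}: 808--835.
\item Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors, \emph{Journal of the American Statistical Association} \textbf{117}: 909--924.
\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements, \emph{Journal of the Royal Statistical Society: Series B} \textbf{75}: 603--680.
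\item Fang, Q., Guo, S. and Qiao, X. (2024). Adaptive functional thresholding for sparse covariance function estimation in high dimensions, \emph{Journal of the American Statistical Association} \textbf{119}: 1473--1485.
\item Guo, S., Qiao, X. and Wang, Q. (2021). Factor modelling for high-dimensional functional time series, arXiv:2112.13651.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators, \emph{Journal of Multivariate Analysis} \textbf{14}: 1--16.
\item Hallin, M., Nisol, G. and Tavakoli, S. (2023). Factor models for high-dimensional functional time series I: representation results, \emph{Journal of Time Series Analysis} \textbf{44}: 578--600.
\item Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process, \emph{Proceedings of the Cambridge Philosophical Society} \textbf{56}: 13--20.
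\item Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}, Cambridge University Press.
\item Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference, arXiv preprint.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function, \emph{Probability Theory and Related Fields} \textbf{113}: 221--253.
\item Li, D., Qiao, X. and Wang, Z. (2023). Factor-guided estimation of large covariance matrix function with conditional functional sparsity, arXiv:2311.02450.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles, \emph{The Annals of Probability} \textbf{2}: 620--628.
\item Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians, \emph{Biometrika} \textbf{102}: 315--323.
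\item Zygmund, A. (1959). \emph{Trigonometric Series}, 2nd edn, Cambridge University Press.
\end{description}

\end{document}
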